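\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pmin}{\underline{p}}

\begin{document}

\title{Linear Prices from Equal Sales: A Short Proof for\\ Dynamic Pricing with Network Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a monopolist who commits to $T$ prices and sells to forward-looking buyers, each of whom benefits from the purchases made before her own. For a block model of interactions, under a regularity assumption and a symmetric selection of equilibria, Makhdoumi, Malekian, and Ozdaglar found the optimal price sequence as the number of buyers goes to infinity. We give a short proof of their theorem under the same assumption. The limiting revenue equals a function of the lowest price minus a multiple of the variance of sales across rounds. The seller therefore sells the same amount in every round, which makes the prices linear, and only a one-dimensional problem remains. The limit is derived from the finite game, for every price sequence, by examining two deviations of a buyer. The proof covers exact and approximate equilibria in which all blocks receive asymptotically the same network effect, a class that contains the equilibria selected in the original paper.
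\end{abstract}

\section{Introduction}

A product such as software improves as it is used, so late buyers receive something better than early buyers. A seller can charge for this improvement by announcing rising prices, but she must leave enough customers willing to go first. \citet{MMO} solve this problem for a large market divided into blocks whose interactions are given by a matrix $E$. Their main result (Theorem~2 there) states that, under a regularity assumption and in the symmetric equilibrium they select, the optimal prices rise linearly. The network enters only through $\Psi=1/(\one^\top E^{-1}\one)$.

In this paper, we prove that theorem by working with quantities instead of prices. Let $\pmin$ be the lowest price, $q_t$ the limiting fraction of buyers who purchase in round $t$, and $q=\sum_t q_t$. In equilibrium, $q$ is the fraction of valuations above $\pmin$, and each purchaser pays $\pmin$ plus $\Psi$ times the sales that precede her. The revenue per buyer is therefore
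\[
\pmin\, q+\Psi\sum_{r>t}q_rq_t
=\pmin\, q+\frac{T-1}{2T}\Psi q^2-\frac{\Psi}{2}\sum_{t}\Big(q_t-\frac qT\Big)^2 .
\]
The last term calls for equal sales in all rounds, and the other two depend on $\pmin$ alone.

The original proof establishes monotone prices and threshold strategies, and then passes to the limit with multivariate Bernstein polynomials. It solves $T$ coupled first order conditions, analyzes a $T\times T$ Hessian, and checks that the resulting thresholds are ordered. We need none of these steps. Two deviations and Chebyshev's inequality give the limiting sales, and the identity above, together with the sign of one derivative, gives the unique global optimum. The argument covers all price sequences, including those that are not monotone or leave some rounds without sales, and it does not differentiate the density of valuations.

\subsection{Related Literature}

Two lines of work bear on the proof.

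\subsubsection{Network Externalities}

The model, the theorem, and the quantity $\Psi$ are due to \citet{MMO}. So are the relations between prices and sales when buyers are indifferent between all rounds. Their proof is the only earlier one that we know, and we use none of their results. \citet{BL} and \citet{CSW} study when network externalities lead a durable-good monopolist to raise prices over time, and \citet{CBO} study static pricing on a network.

\subsubsection{Strategic Buyers}

The closest earlier work in method is \citet{Anari}. They consider a continuum of buyers who choose a purchase day and benefit from past purchases, and they give approximation schemes for the seller's problem in two special cases. They describe a price path by the sales it induces and reduce revenue maximization to fitting rectangles under a curve. Our revenue identity is this picture when the curve is a straight line, where rectangles of equal width are best. The function $J$ in Section~\ref{sec:price} is the virtual valuation of \citet{Myerson} plus a network term.

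\subsection{Notation}

We write $\one$ for the all-ones vector, $\one_B$ for the indicator of an event $B$, and $x^+=\max\{x,0\}$. Inequalities between vectors are entrywise. The symbol $o(1)$ denotes a possibly random quantity that is bounded uniformly in $n$ and tends to zero in probability, hence also in mean. Accordingly, $Y\le o(1)$ means $Y^+=o(1)$.

\subsection{Outline}

Section~\ref{sec:model} sets up the game and Section~\ref{sec:block} describes the limiting sales. Section~\ref{sec:price} proves the theorem, and Section~\ref{sec:conclusion} concludes. The Appendix contains the passage to the limit.

\section{Model Description}\label{sec:model}

There are $n$ buyers, each of whom wants at most one item. Their valuations are private and independent, with a common distribution $F$ on $[0,1]$ whose density $f$ is positive on $(0,1)$. Expressions involving $1/f$ are considered only at points where $f>0$.

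As in \citet{MMO}, rounds are numbered backwards, so round $T$ comes first and round $1$ comes last. The seller has no costs and commits to prices $\mathbf p=(p_T,\dots,p_1)\in\mathbb R^T$. We write $\pmin=\min_t p_t$.

In round $t$, the remaining buyers observe the history $H^t$ of earlier purchases and decide simultaneously whether to buy. A strategy makes this decision a function of the buyer's valuation and the history. If buyer $i$ has valuation $v_i$ and buys in round $t$, her payoff is
\[
v_i-p_t+\sum_{j\ne i}g_{ij}\one_{\{j\text{ bought before round }t\}},
\]
where $g_{ij}\ge0$. We call the sum her \emph{network term}. A buyer who never buys gets zero. The \emph{normalized revenue} is the seller's expected revenue divided by $n$.

\section{The Block Model and Buyers' Equilibrium}\label{sec:block}

The buyers are divided into $m$ blocks, whose shares of the population tend to $\alpha_1,\dots,\alpha_m>0$. Let $A=\operatorname{diag}(\alpha_1,\dots,\alpha_m)$. For $i$ in block $h$ and $j$ in block $k$ we have $g_{ij}=E_{hk}/n$, where $E$ is a fixed nonnegative matrix. The following is Assumption~1 of \citet{MMO}.

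\begin{assumption}\label{as}
The matrix $E$ is invertible and $\mathbf 0\le (EA)^{-1}\one\le(\one^\top E^{-1}\one)\one$. With $\Psi=1/(\one^\top E^{-1}\one)$, the function $x-\frac{1-F(x)}{f(x)}-\Psi F(x)$ is non-decreasing.
\end{assumption}

\begin{lemma}\label{lem}
Under Assumption~\ref{as}, $\Psi>0$ and $EA\one=\Psi\one$.
\end{lemma}

\begin{proof}
The vector $\mathbf z=(EA)^{-1}\one$ is nonnegative and nonzero, so its weighted average $\one^\top A\mathbf z=\one^\top E^{-1}\one$ is positive. By assumption no entry of $\mathbf z$ exceeds this average, so every entry equals it.
\end{proof}

Let the $h$th entry of $\mathbf X_t$ be the number of purchases from block $h$ in round $t$, divided by $n$. Define
\[
Q_t=\one^\top\mathbf X_t,\qquad S_t=\sum_{r>t}Q_r,\qquad \mathbf N_t=E\sum_{r>t}\mathbf X_r .
\]
Thus $S_t$ is the fraction who buy before round $t$, and $S_0$ is the fraction who buy at all. The entry $N_t^h$ is the network term of a block $h$ buyer who buys in round $t$.

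For any strategies, the occurrence of a given history is an intersection of events that each involve one valuation. The decisions in round $t$ are therefore independent given $H^t$, and each entry of $\mathbf X_t$ has conditional variance at most $1/n$. By Chebyshev's inequality,
\begin{equation}\label{eq:conc}
\mathbf X_t=\Ex[\mathbf X_t\mid H^t]+o(1).
\end{equation}

The game can have several equilibria, so the theorem requires a selection. \citet[Corollary~1]{MMO} select perfect Bayesian equilibria in which every block is indifferent between consecutive rounds. In our notation, their condition is
\begin{equation}\label{eq:indiff}
E\;\Ex[\mathbf X_t\mid H^t]=(p_{t-1}-p_t)\one,\qquad t=T,\dots,2 .
\end{equation}
We allow a larger class, which also makes sense for prices at which Eq.~\eqref{eq:indiff} cannot hold.

\begin{definition}[Buyers' Equilibrium]\label{def}
A \emph{buyers' equilibrium} for $\mathbf p$ is a sequence of strategy profiles, indexed by $n\to\infty$, with two properties.
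\begin{itemize}
\item[(E1)] The largest gain in ex ante expected payoff that any buyer can obtain by changing her strategy tends to zero.
\item[(E2)] $N_t^h-N_t^k=o(1)$ for all rounds $t$ and all blocks $h,k$.
\end{itemize}
\end{definition}

Perfect Bayesian equilibria satisfy (E1), and Eqs.~\eqref{eq:conc} and \eqref{eq:indiff} imply (E2). Hence the definition includes every sequence of equilibria selected by \citet{MMO}. All buyers' equilibria turn out to have the same limiting sales.

\begin{proposition}\label{prop}
Suppose Assumption~\ref{as} holds, and let $\mathbf p\in\mathbb R^T$. Define
\begin{equation}\label{eq:s}
s_0=1-F(\pmin),\qquad s_t=\min\Big\{s_{t-1},\frac{p_t-\pmin}{\Psi}\Big\},\quad t=1,\dots,T.
\end{equation}
\begin{itemize}
\item[(a)] In every buyers' equilibrium, $S_t=s_t+o(1)$ for $t=0,\dots,T$.
\item[(b)] A buyers' equilibrium exists.
\end{itemize}
\end{proposition}

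The reason is that the price net of the network term must equal $\pmin$ whenever sales occur. It cannot be higher, since a buyer can always buy at $\pmin$. It cannot be lower, since the buyers who generated that network term would then have preferred to wait. The Appendix gives the proof. For part (b) it uses history-independent thresholds, like those in the limit calculation of \citet{MMO}. These form an equilibrium in the asymptotic sense of (E1); we make no existence claim for exact equilibria satisfying (E2).

Let $q_t=s_{t-1}-s_t\ge0$ be the limiting sales in round $t$. Since some price equals $\pmin$, we have $s_T=0$, and so $s_t=\sum_{r>t}q_r$. Eq.~\eqref{eq:s} also gives
\begin{equation}\label{eq:price}
p_t\ge\pmin+\Psi s_t,\qquad\text{with equality whenever } q_t>0 .
\end{equation}
By Proposition~\ref{prop}, the normalized revenue in any buyers' equilibrium converges to $R(\mathbf p)=\sum_t p_tq_t$.

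\section{Optimal Price Sequence}\label{sec:price}

We now prove Theorem~2 of \citet{MMO}. Let
\[
J(x)=x-(1-F(x))\Big(\frac1{f(x)}-\frac{T-1}{T}\Psi\Big),\qquad
x^*=\sup\big(\{0\}\cup\{x\in(0,1):J(x)<0\}\big).
\]

\begin{theorem}\label{thm}
Suppose Assumption~\ref{as} holds and the buyers play any buyers' equilibrium. The limiting normalized revenue $R$ has a unique maximizer in $\mathbb R^T$, namely
\begin{equation}\label{eq:opt}
p_t=p_T+(T-t)\,\frac{\Psi\,(1-F(p_T))}{T},\qquad t=1,\dots,T,
\end{equation}
with $p_T=x^*$. Whenever the equation
\begin{equation}\label{eq:first}
p_T=(1-F(p_T))\Big(\frac1{f(p_T)}-\frac{T-1}{T}\Psi\Big)
\end{equation}
has a solution in $[0,1]$, that solution is unique and equals $x^*$. The optimal normalized revenue is
\begin{equation}\label{eq:rev}
p_T(1-F(p_T))+\frac{T-1}{2T}\,\Psi\,(1-F(p_T))^2 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\phi(x)=x(1-F(x))+\frac{T-1}{2T}\Psi(1-F(x))^2$. For any $\mathbf p$, put $q=\sum_tq_t=1-F(\pmin)$. By Eq.~\eqref{eq:price},
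\begin{equation}\label{eq:identity}
R(\mathbf p)=\sum_tq_t(\pmin+\Psi s_t)
=\pmin\,q+\frac\Psi2\Big(q^2-\sum_tq_t^2\Big)
=\phi(\pmin)-\frac\Psi2\sum_t\Big(q_t-\frac qT\Big)^2 .
\end{equation}

We next maximize $\phi$. The function $J$ is the non-decreasing function of Assumption~\ref{as} plus $\frac{\Psi}{T}F(x)+\frac{T-1}{T}\Psi$, so it is strictly increasing. Hence $J<0$ on $(0,x^*)$ and $J>0$ on $(x^*,1)$. Any zero of $J$, that is, any solution of Eq.~\eqref{eq:first}, equals $x^*$. On $[0,1]$ the function $\phi$ is absolutely continuous with $\phi'=-fJ$ almost everywhere. Moreover, $\phi$ is strictly increasing on $(-\infty,0]$, vanishes on $[1,\infty)$, and is positive on $(0,1)$. Therefore $x^*$ is its unique maximizer on $\mathbb R$, and $F(x^*)<1$.

Eq.~\eqref{eq:identity} now gives $R(\mathbf p)\le\phi(x^*)$, with equality if and only if $\pmin=x^*$ and $q_t=q/T$ for all $t$. In that case every $q_t$ is positive, so Eq.~\eqref{eq:price} forces $p_t=x^*+\Psi(T-t)q/T$, which is Eq.~\eqref{eq:opt}. Conversely, for these prices $\pmin=x^*$ and Eq.~\eqref{eq:s} gives $s_t=(T-t)q/T$, so equality holds. Finally, $\phi(x^*)$ is the value in Eq.~\eqref{eq:rev}.
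\end{proof}

We add three comments on the scope of the theorem.

\begin{itemize}
\item \emph{The first price.} The original statement takes for granted that Eq.~\eqref{eq:first} has a solution. For uniform valuations with $\Psi=2$ and $T=3$, it has none in $[0,1]$. Theorem~\ref{thm} still applies and gives $p_T=0$.

\item \emph{Prices that depend on $n$.} Suppose the seller uses prices $\mathbf p^n$ from a bounded set, and (E1) and (E2) hold. Along any subsequence with $\mathbf p^n\to\mathbf p$, the same strategies form a buyers' equilibrium for $\mathbf p$, because payoffs change by at most $\max_t|p_t^n-p_t|$. Hence the normalized revenue is asymptotically at most the value in Eq.~\eqref{eq:rev}. It converges to that value if and only if $\mathbf p^n$ converges to the optimal sequence.

\item \emph{The network.} Lemma~\ref{lem} shows that Assumption~\ref{as} is restrictive. With equal blocks and $E=I+\delta C$, $\delta>0$, it requires $C$ to have equal row sums, a condition missing from Lemma~2 of \citet{MMO}. Theorem~\ref{thm} remains true when the upper bound on $(EA)^{-1}\one$ is weakened to $\frac{T-1}{T}(EA)^{-1}\one\le(\one^\top E^{-1}\one)\one$, provided the maximum is taken over prices that admit a buyers' equilibrium. The Appendix gives the one change needed. For fixed $T$ and $C$, the weaker bound holds for all small $\delta$.
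\end{itemize}

The following example shows that the selection in (E2) cannot be dropped. It is not enough that the buyers within each block use the same strategy.

\begin{example}
Take two equal blocks, $E=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, uniform valuations, and $T=2$. Assumption~\ref{as} holds with $\Psi=1/2$, and Eq.~\eqref{eq:rev} gives $2/7$. Now set $p_2=0.5$ and $p_1=0.7$. In the first round, let block~1 buy when $v\ge0.5$ and let block~2 wait. In the last round, let each remaining buyer buy when her payoff is nonnegative.

This is a perfect Bayesian equilibrium. Indeed, block~1 gains no network term by waiting. Block~2 expects a network term of $0.25$, which exceeds the price increase. The normalized revenue tends to $0.5\cdot0.25+0.7\cdot0.275=0.3175>2/7$. Both (E2) and Eq.~\eqref{eq:indiff} fail here.
\end{example}

\section{Conclusion}\label{sec:conclusion}

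Under Assumption~\ref{as} and the selection in Definition~\ref{def}, the lowest price fixes total sales. The seller then collects the network benefit from each pair of purchasers who buy in different rounds. Equal sales maximize the number of such pairs, which explains both the linear prices and the factor $(T-1)/T$. We leave open how much the seller can earn in general when different blocks receive different network terms.

\section*{Appendix}

\subsection*{Proof of Proposition~\ref{prop}}

\textbf{Proof of part (a):} By (E2), $\mathbf N_t=N_t^1\one+o(1)$. Multiplying by $\one^\top E^{-1}$ gives $S_t=N_t^1/\Psi+o(1)$, so
\begin{equation}\tag{A.1}\label{eq:N}
\mathbf N_t=\Psi S_t\one+o(1).
\end{equation}
Let $D_t=p_t-\pmin-\Psi S_t$. A purchase in round $t$ then pays $v_i-\pmin-D_t+o(1)$. Here and below, the error terms depend on a buyer only through her block, so they may be averaged over buyers.

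\medskip
\emph{First deviation: waiting.} Let $\pi_t=\min_{r\le t}p_r$ be the lowest price from round $t$ onward, and let $\bar Q_t=\Ex[Q_t\mid H^t]$. Fix $t\ge2$ and $\delta>0$. The event
\[
B=\{\Psi\bar Q_t\ge\pi_{t-1}-\pi_t+\delta\}
\]
is determined by $H^t$. Consider a buyer in block $h$ who deviates as follows: when $B$ occurs and she is due to buy in round $t$, she buys instead in a later round with price $\pi_{t-1}$.

The others' purchases through round $t$ are unchanged, and later purchases can only help her. By Eqs.~\eqref{eq:N} and \eqref{eq:conc}, her network term rises by at least
\[
N_{t-1}^h-N_t^h-E_{hh}/n=\Psi\bar Q_t+o(1).
\]
Her price rises by $\pi_{t-1}-p_t\le\pi_{t-1}-\pi_t$. She thus gains at least $\delta+o(1)$ whenever she postpones. Averaging over buyers, (E1) gives $\Ex[Q_t\one_B]\to0$. Since $\pi_{t-1}\ge\pi_t$, we also have
\[
\Ex[Q_t\one_B]=\Ex[\bar Q_t\one_B]\ge(\delta/\Psi)\,\mathbb P(B).
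\]
So $\mathbb P(B)\to0$ for every $\delta>0$, and Eq.~\eqref{eq:conc} yields $\Psi Q_t\le\pi_{t-1}-\pi_t+o(1)$. For any round $t$, summing this bound over the preceding rounds gives $\Psi S_t\le\pi_t-\pi_T+o(1)$. As $\pi_t\le p_t$ and $\pi_T=\pmin$, we obtain
\begin{equation}\tag{A.2}\label{eq:D}
-D_t\le o(1),\qquad t=1,\dots,T.
\end{equation}

\medskip
\emph{Second deviation: buying at the lowest price.} Buyer $i$ can secure $(v_i-\pmin)^+$ by buying at price $\pmin$ exactly when $v_i\ge\pmin$. Call her \emph{misplaced} if, in equilibrium, she buys although $v_i<\pmin$ or never buys although $v_i\ge\pmin$. Averaged over buyers, the excess of $(v_i-\pmin)^+$ over the equilibrium payoff is
\[
L+\sum_tQ_tD_t+o(1),\qquad\text{where}\quad L=\frac1n\sum_{i\text{ misplaced}}|v_i-\pmin| .
\]
By (E1), its expectation is at most $o(1)$. But $L\ge0$, and the negative part of each $Q_tD_t$ is $o(1)$ by Eq.~\eqref{eq:D}. Hence $L=o(1)$ and $Q_tD_t=o(1)$ for every $t$.

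For any $\delta>0$, the fraction of misplaced buyers is at most $L/\delta$ plus the fraction of valuations within $\delta$ of $\pmin$. Since $F$ is continuous, the misplaced fraction is $o(1)$. The law of large numbers then gives $S_0=1-F(\pmin)+o(1)$.

Finally, $Q_t\ge0$, Eq.~\eqref{eq:D}, and $Q_tD_t=o(1)$ imply $\min\{\Psi Q_t,D_t\}=o(1)$. Adding $\Psi S_t$ to both sides yields
\[
\min\{\Psi S_{t-1},\,p_t-\pmin\}=\Psi S_t+o(1).
\]
This is the recursion in Eq.~\eqref{eq:s}, and part (a) follows by induction on $t$.

\medskip\noindent
\textbf{Proof of part (b):} Let each buyer ignore the history and buy in round $t$ if
\[
s_t\le1-F(v_i)<s_{t-1}.
\]
Since $1-F(v_i)$ is uniform on $[0,1]$, she does so with probability $q_t$. Almost surely, she buys in some round exactly when $v_i>\pmin$. By the law of large numbers and Lemma~\ref{lem},
\[
\mathbf N_t=s_tEA\one+o(1)=\Psi s_t\one+o(1),
\]
which gives (E2).

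A deviation does not affect the other buyers. So, under any strategy, a purchase in round $t$ pays $v_i-p_t+\Psi s_t+o(1)$, with an error that does not depend on that strategy. By Eq.~\eqref{eq:price}, no strategy earns more than $\Ex(v_i-\pmin)^++o(1)$. The proposed strategy earns this amount, because it uses only rounds with $q_t>0$. This proves (E1). \qed

\subsection*{The Weaker Bound on the Network}

The first sentence of the proof of Lemma~\ref{lem} still gives $\Psi>0$. Part (a) of Proposition~\ref{prop} and the proof of Theorem~\ref{thm} use nothing else about $E$ beyond nonnegativity and invertibility. It remains to find a buyers' equilibrium at the prices in Eq.~\eqref{eq:opt}.

Let $\mathbf w=\Psi(EA)^{-1}\one\ge\mathbf 0$. In the rule of part (b), let block $h$ use $w_hs_t$ in place of $s_t$ for $t\ge1$. These cutoffs are ordered, because $w_hs_1=w_h\frac{T-1}{T}s_0\le s_0$. Then $\mathbf N_t=s_tEA\mathbf w+o(1)=\Psi s_t\one+o(1)$, and the rest of the argument is unchanged.

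\end{document}
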